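# Functionals of the NPMLE for interval censoring without smoothness conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove two limit theorems for functionals of the nonparametric maximum likelihood estimator (NPMLE) under interval censoring, with inspection times independent of the event time. Neither theorem needs densities. The first holds for every event time distribution and every scheme with a finite mean number of inspections: the NPMLE is efficient whenever the information equation has a bounded solution at the true distribution. The second needs no solution of this equation. It assumes that the distribution function is strictly increasing and that all intervals formed by the inspections have probabilities bounded away from zero. Then, for the canonical version of every differentiable linear functional, the plug-in estimator is asymptotically normal around its expectation, and its variance attains the information bound. For bounded weight functions, only the bounded intervals need probabilities bounded away from zero. Examples show that the bias can dominate, and that without separation a differentiable functional may admit no $\sqrt n$ limit under any centering.

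*AMS subject classifications.* 62G05, 62G20, 62N01, 60F17.

*Key words and phrases.* nonparametric maximum likelihood, interval censoring, information bound, Donsker class, Efron–Stein inequality.

## 1 Introduction

Under interval censoring an event time $X\sim F_0$ is not observed. The subject is inspected at some random times, and one learns only between which two of them $X$ falls. One inspection gives case 1 (current status data), two give case 2, and a random number gives the mixed case of SCHICK AND YU (2000). The NPMLE $\hat F_n$ typically converges at a rate slower than $\sqrt n$. Many functionals $K(F_0)$ nevertheless have a finite information bound, and the question is whether $K(\hat F_n)$ attains it.

For case 1 this was proved for the mean by GROENEBOOM AND WELLNER (1992), and for other smooth linear functionals by HUANG AND WELLNER (1995). GESKUS AND GROENEBOOM (1996, 1997) treated case 2 with inspection times that stay apart. GESKUS AND GROENEBOOM (1999), referred to below as GG, treated case 2 with a smooth inspection density that is positive on the diagonal.

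The proofs for case 2 solve the information equation $L^*La=\tilde\kappa$, where $L$ is the score operator and $\tilde\kappa$ the gradient of $K$. They solve it at $F_0$ and also at the discrete distributions near $F_0$, and they need uniform regularity of the solutions. The theory of VAN DE GEER (1997) for mixture models has conditions of the same kind. The method is surveyed in GROENEBOOM (2013) and applied to least squares estimators in GROENEBOOM (2025).

This leaves two questions. First, how much regularity is needed once the equation has been solved at $F_0$? Second, what happens if it has no solution? Differentiability of $K$, which is necessary for regular estimation (VAN DER VAART (1991)), only places the canonical gradient in the closure of the range of $L$. GG explicitly set aside gradients outside the range itself. These occur already for the mean when the inspection density is rough.

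Theorem 3.2 addresses the first question. If the mean number of inspections is finite, a bounded solution at $F_0$ is sufficient. The inspections may cluster in any way, and $F_0$ may be discrete or singular. The main ingredient is Theorem 3.1: the bounded likelihood ratios form a Donsker class for every such scheme, however small their denominators become.

Our main result, Theorem 4.1, answers the second question for separated schemes and strictly increasing $F_0$. If all intervals formed by the inspections have probability at least $\delta>0$, then for the canonical version of *every* differentiable linear functional
$$
K(\hat F_n)-EK(\hat F_n)=\frac1n\sum_{i=1}^n\tilde\theta(I_i)+o_p(n^{-1/2}).
$$
Here $\tilde\theta$ is the canonical gradient and $I_1,\dots,I_n$ are the observed intervals. So in this setting the NPMLE can be inefficient only through a nonrandom bias. This is in the spirit of GILL (1989), who derived efficiency of NPMLEs from assumed differentiability of the estimator. For bounded weight functions the inspections may also approach the ends of the support. This covers the mean of a distribution on a bounded interval, for any measurable inspection intensity bounded away from zero. We know of no earlier limit theorem of this kind. For comparison, the results of SÖHL (2015) on Hölder functionals of the simpler Grenander estimator need an exponent above $1/2$.

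The model for the proof is a known fact about Gaussian observations. Projection on a convex set is a contraction, so by the Poincaré inequality it cannot increase the variance of a linear functional. That argument does not apply to a sample, where deleting an observation can change the support of $\hat F_n$. We replace it by a deterministic stability property of the NPMLE, obtained on the logit scale. This is a nonlinear, finite sample analogue of the maximum principle that GG use after factoring out $F(1-F)$.

Section 2 describes the model and its differentiable functionals. Sections 3 and 4 contain the two limit theorems, and section 5 gives two examples that show their limits. Two technical lemmas are proved in the appendix.

We write $Pf=\int f\,dP$, and $\|\cdot\|_P$ for the norm of $L_2(P)$. Constants $C$ may change from line to line, and a subscript shows what they depend on.

## 2 The model; information bounds

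### 2.1 The model

The inspection times $T_1<\dots<T_N$, with $N\ge0$ random, are independent of $X$. Put $T_0=-\infty$ and $T_{N+1}=\infty$, and call the intervals $(T_{j-1},T_j]$ *cells*. We observe the cell $I=(U,V]$ that contains $X$.

Distribution functions take the values $0$ and $1$ at $-\infty$ and $\infty$. All other functions on $\mathbb R$ are given the value $0$ there. For both kinds we write $\phi(I)=\phi(V)-\phi(U)$.

Let $H(B)$ be the expected number of cells in a set $B$ of intervals, and let $\tau(A)$ be the expected number of inspection times in $A\subset\mathbb R$. If $X\sim F$, then $I$ has law $dQ_F=F(I)\,dH$. We put $Q_0=Q_{F_0}$. By telescoping,
$$
\int\phi(I)\,dH=0,\qquad\phi\in L_1(\tau).\tag{2.1}
$$
The measure $\mu$ of the observed endpoints is defined by $\int\phi\,d\mu=Q_0\{\phi(U)+\phi(V)\}$. Let $Q_n$ and $\mu_n$ be the empirical versions of $Q_0$ and $\mu$, based on independent observations $I_1,\dots,I_n$, and let $\nu_n=\sqrt n(Q_n-Q_0)$. The NPMLE $\hat F_n$ is any measurable choice of a distribution function maximizing $\sum_i\log F(I_i)$.

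We always assume

(M1) $EN<\infty$.

The following conditions are used only where stated.

(M2) $F_0$ is strictly increasing on an open interval that almost surely contains all inspection times.

(S1) For some $\delta\in(0,\frac12]$, $F_0(I)\ge\delta$ for $H$-almost all bounded $I$.

(S2) For some $\delta\in(0,\frac12]$, $F_0(I)\ge\delta$ for $H$-almost all $I$.

Condition (S1) is the usual separation condition, and it is void in case 1. Given the inspection times, $T_j$ is an observed endpoint with probability $F_0(T_{j+1})-F_0(T_{j-1})$. Hence (S1) implies $\delta\tau\le\mu\le\tau$.

Let $\mathcal A$ be the set of bounded functions $a$ with $\int a\,dF_0=0$, and put $\phi_a(x)=\int_{(-\infty,x]}a\,dF_0$. The score operator and its adjoint are
$$
La(I)=\frac{\phi_a(I)}{F_0(I)},\qquad L^*b(x)=\int1_I(x)\,b(I)\,dH,
$$
with $0/0=0$. Note that $\int L^*b\,dF=Q_Fb$.

A functional $K$ is *differentiable* at $F_0$ if there is a $\tilde\theta$ in the $L_2(Q_0)$-closure of $L\mathcal A$ such that, for each $a\in\mathcal A$, the derivative of $K$ along $(1+\epsilon a)\,dF_0$ is $Q_0(\tilde\theta\,La)$. Then $\tilde\theta$ is the canonical gradient and $\|\tilde\theta\|^2_{Q_0}$ is the information bound. Since the likelihood factorizes, the bound is the same if all inspection times are recorded and their law is unknown. An estimator is *efficient* if it equals $K(F_0)+Q_n\tilde\theta+o_p(n^{-1/2})$.

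### 2.2 The differentiable linear functionals

For a weight function $c\in L_2(\mu)$ let
$$
K_c(F)=\int cF\,d\mu .
$$
We will often use the following identity. If $F(I)>0$, then for any function $\alpha$,
$$
\frac{[\alpha F(1-F)](I)}{F(I)}=\alpha(V)-\alpha(U)F(U)-\alpha(V)F(V)+\alpha(I)J_F(I),\tag{2.2}
$$
where
$$
J_F(I)=\frac{F(U)\{1-F(V)\}}{F(I)} .
$$
Note that $J_F$ vanishes on unbounded intervals.

**Lemma 2.1**

(i) *Every $K_c$ is differentiable. Its canonical gradient $\tilde\theta_c$ is linear in $c$, and $\|\tilde\theta_c\|^2_{Q_0}\le2\|c\|^2_\mu$.*

(ii) *Assume (S1). For $b\in L_2(H)$ there is a $c_b\in L_2(\mu)$ such that $Q_Fb-K_{c_b}(F)$ does not depend on $F$. If $b$ is bounded, so is $c_b$.*

(iii) *Assume (S1) and (M2). Then $\{c_{La}:a\in\mathcal A\}$ is dense in $L_2(\mu)$.*

**Proof:**

*ad (i)* The derivative of $K_c$ in the direction $a$ is $\int c\phi_a\,d\mu$. By the Cauchy–Schwarz inequality, each $\phi_a(T_j)^2$ is at most the sum of $\phi_a(I)^2/F_0(I)$ over the cells. At most two endpoints are observed, so $\|\phi_a\|_\mu^2\le2\|La\|_{Q_0}^2$. Now apply the Riesz representation theorem.

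*ad (ii)* The linear form $\phi\mapsto\int b(I)\phi(I)\,dH$ is bounded by $2\|b\|_H\|\phi\|_\tau$, and also by $2\|b\|_\infty\int|\phi|\,d\tau$. Since $\tau\le\mu/\delta$, it equals $\int c_b\phi\,d\mu$ with $c_b$ as stated. Take $\phi=F-F_0$.

*ad (iii)* Suppose that $\psi\in L_2(\mu)$ is orthogonal to all $c_{La}$, and put $w=F_0(1-F_0)$. If $\alpha$ is a Lipschitz function of $F_0$, then $\alpha w=\phi_a$ for some $a\in\mathcal A$. Hence
$$
\int\frac{[\alpha w](I)}{F_0(I)}\,\psi(I)\,dH=0 .
$$
By (M2), $\operatorname{sign}\psi$ is a $\tau$-a.e. limit of such functions $\alpha$ with $|\alpha|\le1$. The ratios in the integral are uniformly bounded, by (2.2) and (S1). So the equation also holds for $\alpha=\operatorname{sign}\psi$.

For this $\alpha$ we have $[\alpha w](I)\,\psi(I)\ge w(I)\{|\psi(V)|-|\psi(U)|\}$. The integrand is therefore at least
$$
\{1-F_0(U)-F_0(V)\}\{|\psi(V)|-|\psi(U)|\}=\chi(I)+F_0(I)\{|\psi(U)|+|\psi(V)|\},
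$$
where $\chi=(1-2F_0)|\psi|$. By (2.1) we get $\int|\psi|\,d\mu\le0$. □

Suppose that (S2) holds and that $F\mapsto\int\kappa\,dF$ is differentiable. Then $\kappa=\text{const}+L^*\tilde\theta$ a.e. $[F_0]$. We call the right-hand side, which is defined everywhere, the *canonical version* of $\kappa$. A version has to be fixed, because $\hat F_n$ may be singular with respect to $F_0$. Under (S2) we have $L_2(Q_0)=L_2(H)$. So by Lemma 2.1, the canonical versions of the differentiable linear functionals are, up to constants, exactly the $K_c$ with $c\in L_2(\mu)$.

## 3 Efficiency for arbitrary inspection schemes

In this section only (M1) is assumed. As in VAN DE GEER (1996) we use the bounded ratios $g_F$. Together with them we use a distance $d$ that is equivalent to the Hellinger distance:
$$
g_F(I)=\frac{F(I)-F_0(I)}{F(I)+F_0(I)},\qquad d^2(F)=\int g_F(I)^2\{F(I)+F_0(I)\}\,dH .
$$
Since $F(I)-F_0(I)=2g_FF_0(I)+g_F^2\{F(I)+F_0(I)\}$, we have, for bounded $w\ge0$,
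$$
2Q_0g_F=-d^2(F),\qquad 2Q_0(wg_F)\le Q_Fw-Q_0w.\tag{3.1}
$$
If $r=F(I)/F_0(I)\in(0,\infty)$, then
$$
1/r=1-2g_F+g_F^2(1+1/r).\tag{3.2}
$$

The small denominators are controlled by the following lemma, which is proved in the appendix.

**Lemma 3.1** *Let $I_1,\dots,I_n$ be fixed intervals with $F_0(I_i)>0$, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent random signs. Then, for an absolute constant $C$,*
$$
E\sup_F\Big|\sum_i\varepsilon_ig_F(I_i)\Big|\le C\Big\{\sum_i\frac1{F_0(I_i)}\Big\}^{1/2}.
$$

**Theorem 3.1** *Under (M1) the class $\{g_F\}$ is $Q_0$-Donsker, and $E\sup_F|\nu_ng_F|\le C(1+EN)^{1/2}$. If $w$ is bounded and $F_n$ are random distribution functions with $d(F_n)\to0$ in probability, then $E\{\nu_n(wg_{F_n})\}^2\to0$.*

**Proof:** By symmetrization, Lemma 3.1 and Jensen's inequality, for any set $B$ of intervals,
$$
E\sup_F|\nu_n(g_F1_B)|\le C\,H\{I\in B:F_0(I)>0\}^{1/2}.
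$$
The total mass of $H$ is $1+EN$, which gives the stated bound. For $B=\{I:F_0(I)\le\eta\}$ the right-hand side tends to zero as $\eta\downarrow0$.

Outside this $B$, $g_F(I)$ is an increasing function of $F(V)-F(U)$ with Lipschitz constant $2/\eta$. So $\{g_F1_{B^c}\}$ has $\epsilon$-entropy with bracketing of order $1/\epsilon$ and is Donsker (VAN DER VAART AND WELLNER (1996), Theorems 2.7.5 and 2.5.6). It follows that $\{g_F\}$ is Donsker, and hence so is $\{wg_F\}$.

Since $Q_0g_F^2\le d^2(F)$, asymptotic equicontinuity gives $\nu_n(wg_{F_n})\to0$ in probability. The variables $\sup_F|\nu_n(wg_F)|$ have bounded means, by Lemma 3.1 and the contraction principle. By the bounded differences inequality they also have bounded fourth moments. This gives convergence in mean square. □

**Theorem 3.2** *Assume (M1). Let $a\in\mathcal A$, $\tilde\theta=La$ and $\tilde\kappa=L^*\tilde\theta$. Then*
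$$
nE\Big\{\int\tilde\kappa\,d\hat F_n-Q_n\tilde\theta\Big\}^2\to0\qquad\text{and}\qquad\sqrt n\,Ed^2(\hat F_n)\to0.\tag{3.3}
$$
*Consequently $K(\hat F_n)$ is efficient for every functional satisfying*
$$
K(F)-K(F_0)=\int\tilde\kappa\,dF+O(d^2(F)).\tag{3.4}
$$

The proof compares $\hat F_n$ with perturbations of the true distribution. This idea goes back to LAMBERT AND TIERNEY (1984) for Poisson mixtures; see also BÖHNING AND PATILEA (2005). Step I is a form of van de Geer's basic inequality.

**Proof:** Write $g=g_{\hat F_n}$. Differentiating the log likelihood at $\hat F_n$ towards any $F$ gives $Q_n\{F(I)/\hat F_n(I)\}\le1$.

I. Take $F=F_0$. By (3.2) we get $Q_ng\ge0$, and then (3.1) gives $\sqrt n\,d^2(\hat F_n)\le2\nu_ng$. Theorem 3.1 shows first that $d(\hat F_n)\to0$ in probability, and next that the second part of (3.3) holds.

II. By scaling we may assume $|a|\le1$. Take $dF=(1\pm a)\,dF_0$, so that $F(I)=w_\pm(I)F_0(I)$ with $w_\pm=1\pm\tilde\theta\ge0$. By (3.2) we get $Q_n\{w_\pm(1-2g)\}\le1$. With (3.1) this yields
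$$
\pm Q_n\tilde\theta\le2Q_n(w_\pm g)\le2(Q_n-Q_0)(w_\pm g)\pm Q_{\hat F_n}\tilde\theta .
$$

III. Hence $\sqrt n\,|Q_{\hat F_n}\tilde\theta-Q_n\tilde\theta|\le2\max_\pm|\nu_n(w_\pm g)|$. This tends to zero in mean square by Theorem 3.1. □

**Remark.** Under the conditions of GG, the proof of their Corollary 2.1 provides a bounded $a$. Their conditions (D1), (D2) and (F2) give (3.4) for distributions on their interval $[0,M]$, which is all that is used. So their main theorem follows from the solution of their integral equation at $F_0$ alone, and positivity of the inspection density on the diagonal is not needed.

## 4 Asymptotic normality without the information equation

We call $c$ *admissible* if either (S2) holds and $c\in L_2(\mu)$, or (S1) holds and $c$ is bounded.

**Theorem 4.1** *Assume (M2), and let $c$ be admissible. Then*
$$
nE\big\{K_c(\hat F_n)-EK_c(\hat F_n)-Q_n\tilde\theta_c\big\}^2\to0 .
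$$
*In particular $n\operatorname{Var}K_c(\hat F_n)\to\|\tilde\theta_c\|^2_{Q_0}$, and*
$$
\sqrt n\,\{K_c(\hat F_n)-EK_c(\hat F_n)\}\xrightarrow{\mathcal D}N\big(0,\|\tilde\theta_c\|^2_{Q_0}\big).
$$

**Proof:** Let $R_n(c)=\sqrt n\{K_c(\hat F_n)-EK_c(\hat F_n)-Q_n\tilde\theta_c\}$. This is linear in $c$.

I. If $c=c_{La}$ with $a\in\mathcal A$, then $\tilde\theta_c=La$, and $ER_n(c)^2\to0$ by Theorem 3.2.

II. For admissible $c$ we have $\limsup_nER_n(c)^2\le C_\delta\|c\|_\mu^2$, by Lemma 2.1(i) and Theorem 4.2 below.

III. The functions $c-c_{La}$ are admissible by Lemma 2.1(ii). So I and II give $\limsup_nER_n(c)^2\le C_\delta\|c-c_{La}\|_\mu^2$. By Lemma 2.1(iii) this can be made arbitrarily small. □**Corollary 4.1** *Assume (M2). For admissible $c$, the estimator $K_c(\hat F_n)$ is efficient if and only if its bias is $o(n^{-1/2})$. Under (S2), it is efficient for all $c\in L_2(\mu)$ if and only if $\sup_n\sqrt n\,\|E\hat F_n-F_0\|_\mu<\infty$.*

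**Proof:** The first statement is immediate. The linear forms $c\mapsto\sqrt n\int c\,(E\hat F_n-F_0)\,d\mu$ tend to zero on a dense set, by Theorem 3.2 and Lemma 2.1(iii). The second statement now follows from the Banach–Steinhaus theorem. □

As an example, let $F_0$ and $\hat F_n$ be concentrated on $[0,M]$, with $F_0$ strictly increasing there. Suppose that (S1) holds, and that $\tau$ has a density on $(0,M)$ that is bounded away from zero and no mass elsewhere. Then the mean and all restricted means are, up to constants, functionals $K_c$ with bounded $c$. In case 1, with inspection density $h$, it follows that $n$ times the variance of the estimated mean tends to $\int F_0(1-F_0)/h\,dx$, without any smoothness of $F_0$ or $h$. Note also that the bias cancels when two independent samples of equal size from the same $F_0$ and the same scheme are compared.

It remains to prove the following bound.

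**Theorem 4.2**

(i) *Under (S2), $n\operatorname{Var}K_c(\hat F_n)\le C_\delta\|c\|_\mu^2$ for all $n$ and all $c\in L_2(\mu)$.*

(ii) *Under (S1), $\limsup_nn\operatorname{Var}K_c(\hat F_n)\le C\|c\|^2_\mu$ for all bounded $c$, with an absolute constant $C$.*

We first sketch the idea. The estimator is the derivative of a maximized log likelihood with respect to a tilting parameter. We replace this derivative by a difference quotient and apply the Efron–Stein inequality to the difference. Deleting an observation then produces two terms. One is controlled by a contraction property. The other is the leverage of the deleted observation.

For bounded $c$ and $s\ge0$ define
$$
b_F(I)=\sum_{x\in\{U,V\}}c(x)\{F(x)-F_0(x)\},\qquad m_s(F,I)=\log\frac{F(I)}{F_0(I)}+s\,b_F(I),
$$
and let $\Psi(F)=\sum_ib_F(I_i)$. Let $W(s)$ be the maximum of the concave function $F\mapsto\sum_im_s(F,I_i)$, and let $G_s$ be a measurable maximizer, with $G_0=\hat F_n$. A superscript $i$ denotes the same object, computed without $I_i$.

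By (2.2), the derivative of $m_s(\cdot,I)$ at $F$ in the direction $\alpha F(1-F)$ is
$$
\dot m_s(F,I;\alpha)=\alpha(V)-\sum_{x\in\{U,V\}}\alpha(x)\big\{F(x)-s\,c(x)F(x)(1-F(x))\big\}+\alpha(I)J_F(I).\tag{4.1}
$$

Let $F$ and $G$ be nondecreasing functions with values in $[0,1]$, equal to $0$ and $1$ at $-\infty$ and $\infty$. Put
$$
P=F(1-G),\qquad P'=G(1-F),\qquad\beta=\frac{P-P'}{P+P'}=\frac{F-G}{P+P'},
$$
with $0/0=0$. Let $\alpha=\varphi(\beta)$, where $\varphi$ is nondecreasing and $\varphi(0)=0$. Then the following two properties hold.

(P1) *If $F(I)>0$ and $G(I)>0$, then $\alpha(I)\{J_F(I)-J_G(I)\}\le0$.*

Indeed, if $P+P'$ vanishes at an endpoint, then $J_F(I)=J_G(I)=0$. Otherwise $\beta(I)$ has the sign of
$$
P(V)P'(U)-P'(V)P(U)=F(I)G(I)\{J_G(I)-J_F(I)\}.
$$

(P2) *On any finite set, $F-\epsilon\alpha F(1-F)$ and $G+\epsilon\alpha G(1-G)$ are nondecreasing, with values in $[0,1]$, for small $\epsilon>0$.*

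Only ties at values in $(0,1)$ need to be checked. On an interval where $F$ has such a constant value, $\beta$ is nonincreasing. On an interval where $G$ has such a constant value, $\beta$ is nondecreasing.

By (P2), if $F$ maximizes a sum of terms $m_s$, then the corresponding sum of the terms $\dot m_s(F,\cdot\,;\alpha)$ is nonnegative. If $G$ is a maximizer, its sum is nonpositive.

The next lemma holds for every sample. Its second part adapts the $L_1$-contraction argument for monotone elliptic equations (BRÉZIS AND STRAUSS (1973)).

**Lemma 4.1**

(i) *For $s\ge0$ we have $\|G_s-G_0\|_{\mu_n}\le s\|c\|_{\mu_n}$, and*
$$
\sum_i\log^2\frac{G_s(I_i)}{G_0(I_i)}\le s\{\Psi(G_s)-\Psi(G_0)\}\le ns^2\|c\|^2_{\mu_n}.
$$

(ii) *If $s|c|\le\frac12$, then for every $i$,*
$$
n\int|G_s-G_s^i|\,d\mu_n\le6+4J_{G_s}(I_i).
$$

**Proof:**

*ad (i)* Take $F=G_s$, $G=G_0$ and $\alpha=\beta$. Subtracting the two optimality conditions and using (P1), we get
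$$
\int\beta^2(P+P')\,d\mu_n=\int\beta(F-G)\,d\mu_n\le s\int c\beta F(1-F)\,d\mu_n .
$$
We have $F(1-F)\le P+P'\le1$. So the Cauchy–Schwarz inequality gives $\int\beta^2(P+P')\,d\mu_n\le s^2\|c\|^2_{\mu_n}$. Since $(F-G)^2\le\beta^2(P+P')$, the first claim follows. It implies the last inequality of the display.

Next, differentiate each of the two criteria at its maximizer towards the other maximizer, and add. With $y_i=F(I_i)/G(I_i)$ this gives
$$
\sum_i(y_i+1/y_i-2)\le s\{\Psi(F)-\Psi(G)\}.
$$
Finally use $\log^2y\le y+1/y-2$.

*ad (ii)* Take $F=G_s$, $G=G^i_s$ and $\alpha=\operatorname{sign}(F-G)$. The map $z\mapsto z-s\,c(x)z(1-z)$ has slope at least $\frac12$ on $[0,1]$. Subtracting the optimality conditions and applying (P1) to the $I_j$ with $j\ne i$, we get
$$
\frac12\sum_{j\ne i}\ \sum_{x\in\{U_j,V_j\}}|F(x)-G(x)|\le\dot m_s(F,I_i;\alpha)\le2+2J_F(I_i).
$$
The endpoints of $I_i$ add at most $2$ to the sum. □

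Applied to two maximizers with $s=0$, the proof of part (i) also shows that $\hat F_n$ is unique at the observed endpoints.

Define the *leverage* of observation $i$ by
$$
h_i(s)=\{1-G^i_s(I_i)/G_s(I_i)\}^+\in[0,1].
$$
The following bounds are proved in the appendix.

**Lemma 4.2**

(i) *Under (S2) there is a $\gamma\in(0,\frac12]$, depending only on $\delta$, such that $E\sum_ih_i(s)^2\le C_\delta$ whenever $s|c|\le\gamma$.*

(ii) *Let $c$ be a fixed bounded function, and let $0\le s\le n^{-1/2}$. Put $r_i=G_s(I_i)/F_0(I_i)$ and $\mathcal B=\{i:r_i\notin[\frac12,2]\}$. Then, under (M1),*
$$
E\Big\{\sum_{i\in\mathcal B}(1+1/r_i)\Big\}^2=o(n)\qquad\text{and}\qquad E\sum_ih_i(s)=o(\sqrt n).
$$

**Proof of Theorem 4.2:** By homogeneity it suffices to bound the variance by a constant when $\|c\|_\mu\le1$. Put $t=n^{-1/2}$.

In part (i) we replace $c$ by $c\,1\{|c|\le\gamma\sqrt n\}$. This changes $\sqrt n\{K_c(\hat F_n)-K_c(F_0)\}$ by at most $1/\gamma$. In part (ii) we take $n$ large. In both cases we then have $t|c|\le\frac12$.

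I. *Reduction to a difference of maxima.* We have
$$
\sqrt n\{K_c(\hat F_n)-K_c(F_0)\}=t\Psi(G_0)-\sqrt n\int c\,(\hat F_n-F_0)\,d(\mu_n-\mu).
$$
The last term is at most $2\sup_x|\sqrt n\int_{[x,\infty)}c\,d(\mu_n-\mu)|$ in absolute value. By symmetrization and Doob's inequality, its second moment is bounded by an absolute constant.

Let $S=W(t)-W(0)$. Then $t\Psi(G_0)\le S\le t\Psi(G_t)$, so Lemma 4.1(i) gives
$$
0\le S-t\Psi(G_0)\le\|c\|^2_{\mu_n}.
$$
The right-hand side is a sum of independent terms in $[0,\frac12]$ with total mean at most $1$. Its second moment is therefore at most $2$.

So it suffices to bound $\operatorname{Var}S$. The Efron–Stein inequality (BOUCHERON *et al.* (2013), section 3.1) gives
$$
\operatorname{Var}S\le E\sum_i(S-S^i)^2 .
$$

II. *The effect of a deletion.* Let
$$
\rho_i(s)=W^i(s)-\sum_{j\ne i}m_s(G_s,I_j)\ge0 .
$$
By concavity, $\rho_i(s)$ is at most the derivative of $\sum_{j\ne i}m_s(\cdot,I_j)$ at $G_s$ towards $G_s^i$. The same derivative of the full sum is nonpositive. Hence
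$$
0\le\rho_i(s)\le1-\frac{G^i_s(I_i)}{G_s(I_i)}+s\{b_{G_s}(I_i)-b_{G^i_s}(I_i)\}.\tag{4.2}
$$
Moreover $S-S^i=m_t(G_t,I_i)-m_0(G_0,I_i)-\rho_i(t)+\rho_i(0)$. It follows that
$$
|S-S^i|\le e_i+h_i(0)+h_i(t),\tag{4.3}
$$
where
$$
e_i=\Big|\log\frac{G_t(I_i)}{G_0(I_i)}\Big|+2t\{|c(U_i)|+|c(V_i)|\}.
$$
By Lemma 4.1(i), $E\sum_ie_i^2\le18$. Part (i) now follows from Lemma 4.2(i).

III. *Bounded weights.* The function $W$ is convex, and $\Psi(G_s)$ is a subgradient at $s$. Thus
$$
S-S^i=\int_0^t\{\Psi(G_s)-\Psi^i(G_s^i)\}\,ds .
$$
By Lemma 4.1(ii) the integrand is at most $\|c\|_\infty\{8+4J_{G_s}(I_i)\}$ in absolute value.

Let $r_i$ and $\mathcal B$ be as in Lemma 4.2(ii), with $s=0$. Lemma 4.1(i) gives $G_s(I_i)\ge e^{-2\|c\|_\infty}G_0(I_i)$ for $s\le t$. So (S1) implies $J_{G_s}(I_i)\le e^{2\|c\|_\infty}/(\delta r_i)$. Hence, with $A$ depending only on $\|c\|_\infty$ and $\delta$,
$$
|S-S^i|\le An^{-1/2}(1+1/r_i).\tag{4.4}
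$$
For $i\notin\mathcal B$ the right-hand side is at most $3An^{-1/2}$. Combining this with (4.3), we obtain
$$
\sum_i(S-S^i)^2\le2\sum_ie_i^2+\frac{6A}{\sqrt n}\sum_i\{h_i(0)+h_i(t)\}+\frac{A^2}n\Big\{\sum_{i\in\mathcal B}(1+1/r_i)\Big\}^2 .
$$
By Lemma 4.2(ii), $\limsup_n\operatorname{Var}S\le36$. This proves part (ii). □

## 5 Two examples

In both examples $F_0$ is uniform on $[0,1]$. The inspections take place at points $t_k=\frac12-\frac1{4k}$ and $t'_k=t_k+p_k$, $k\ge1$, where $0<p_k<t_{k+1}-t_k$.

### 5.1 The bias can dominate

Consider case 1, with mass $m_k=3/(\pi k)^2$ at each of $t_k$ and $t_k'$. Let
$$
K(F)=\sum_km_k\{F(t_k')-F(t_k)\}.
$$
Then (M2) and (S2) hold, and $K=K_c$ with $|c|=1$.

**Proposition 5.1** *The $p_k$ can be chosen so that $\sqrt n\{K(\hat F_n)-K(F_0)\}\to\infty$ in probability along a subsequence.*

**Proof:** We use induction on $j$, starting from $k_0=n_0=0$. Suppose that $p_1,\dots,p_{k_{j-1}}$ have been chosen. Consider the auxiliary law in which the inspection points keep their labels and their order, but the success probabilities are computed with $p_k=0$ for $k>k_{j-1}$.

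The NPMLE is an isotonic regression. By the max-min formula it is consistent at each label. So for fixed $k$, with probability tending to one, the $k$th pair is not pooled with another pair. Its fitted difference is then the positive part of the difference of two relative frequencies. For fixed $l>k_{j-1}$ it follows that, under the auxiliary law,
$$
\sqrt n\sum_{k\le l}m_k\{\hat F_n(t'_k)-\hat F_n(t_k)-p_k\}\xrightarrow{\mathcal D}\sum_{k\le k_{j-1}}\sigma_kZ_k+\sum_{k_{j-1}<k\le l}\sigma_kZ_k^+ .
$$
Here the $Z_k$ are independent standard normal, and $\sigma_k^2\asymp m_k$.

Since $\sum\sigma_k=\infty$, we can choose $l=k_j$ and $n=n_j>n_{j-1}$ such that the left-hand side exceeds $j$ with probability at least $1-1/j$. Now require $p_k\le1/(jn_j)$ for all $k>k_{j-1}$, and fix those with $k\le k_j$.

The true and auxiliary laws of $n_j$ observations differ by at most $1/j$ in total variation. The omitted terms of $K(\hat F_n)$ are nonnegative, and $\sqrt{n_j}\sum_{k>k_{j-1}}m_kp_k\le1$. So $\sqrt{n_j}\{K(\hat F_{n_j})-K(F_0)\}>j-1$ with probability at least $1-2/j$. □

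Thus the centering in Theorem 4.1 cannot be replaced by $K_c(F_0)$.

### 5.2 Failure without separation

Let $m_k=2^{-k-2}$, $\eta_k=16^{-k}$ and $p_k=\eta_k^3$. For each $k$, a single inspection at $t_k$ and a single inspection at $t'_k$ each have probability $m_k$, and a double inspection at both points has probability $\eta_k$. With the remaining probability there is no inspection.

Let $a$ be $\sum_k\eta_k^{-1}1_{(t_k,t'_k]}$ minus its mean, and let $K(F)=Q_F(La)$. Then $a\in L_2(F_0)$, $K$ is linear with bounded $\tilde\kappa$, and its canonical gradient is $La$. We take the usual version of $\hat F_n$, which is constant between observed endpoints.

**Proposition 5.2** *There are no constants $\beta_n$ for which $\sqrt n\{K(\hat F_n)-\beta_n\}$ is tight.*

**Proof:** Separating the bounded and the unbounded cells gives
$$
K(F)=\text{const}+\sum_k\{F(t_k')-F(t_k)+u_kF(t_k)+u_k'F(t'_k)\},\qquad|u_k|,|u'_k|\le2m_k .
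$$
Take $n=8^k$ and let $k\to\infty$. With probability tending to one, there is no double inspection at the $k$th pair, and the points $t'_{k-1},t_k,t'_k,t_{k+1}$ all occur in the sample. At these points the squared error of $\hat F_n$ is at most $Cd^2(\hat F_n)/m_k=O_p(2^{-k/2})$, by (3.3). So the constraints linking the $k$th pair to its neighbors are inactive.

By concavity, the fit at the $k$th pair is then the isotonic regression of two relative frequencies. The fit at the other inspection points is determined by the other observations.

Condition on all inspection times and on those other observations. Up to $o_p(1)$, $\sqrt{nm_k}\,K(\hat F_n)$ is then a constant plus a variable whose law tends to that of $Z^+/\sqrt2$, with $Z$ standard normal. Hence $\sqrt{nm_k}\{K(\hat F_n)-\beta_n\}$ does not tend to zero in probability. Since $m_k\to0$, the claim follows. □

So boundedness of $a$ in Theorem 3.2 cannot be weakened to square integrability. Also, Theorem 4.1 does not extend to all differentiable functionals of nonseparated schemes. We have not settled whether it extends to bounded $c$ for the nonseparated schemes of GG. Our proof uses separation in (4.4), and there it would need a finer estimate.

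## 6 Appendix

**Proof of Lemma 3.1:** Replace $F_0$ by $(1-\eta)F_0+\eta\Phi$, with $\Phi$ the normal distribution function. As $\eta\downarrow0$, this changes the $g_F(I_i)$ by amounts that vanish uniformly in $F$. So we may assume that $F_0$ is strictly increasing.

Transforming the endpoints by $F_0$ and interpolating, we may further assume that $I_i\subset[0,1]$, that $F_0(I_i)$ is the length $|I_i|$, and that $F$ is continuous and piecewise linear. Put $\Lambda=\{\sum_i|I_i|^{-1}\}^{1/2}$, so that $\Lambda\ge\sqrt n$.

With $r=F(I)/|I|$ we have
$$
1-g_F(I)=\frac2{1+r}=2\int_0^\infty(1-r/\lambda)^+\frac{2\lambda}{(1+\lambda)^3}\,d\lambda,
$$
and $2\lambda/(1+\lambda)^3$ is a probability density. It therefore suffices to prove the bound for the functions
$$
f_F(I)=\{1-F(I)/|I|\}^+,
$$
where $F$ now ranges over all nondecreasing continuous piecewise linear functions on $[0,1]$. This class contains the zero function, so we may drop the absolute value. We may also replace the signs by independent standard normal variables $Z_i$. Each of these steps costs only a constant factor.

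Let $Y(x)=2x-F(x)$, so that $Y'\le2$. Define
$$
A(u,v)=\max_{[u,v]}Y-Y(u),\qquad B(u,v)=Y(v)-\min_{[u,v]}Y .
$$
For $I=(u,v]$ with midpoint $w$, put $D=A(u,v)-A(w,v)+B(u,v)-B(u,w)$. We claim that
$$
\{|I|-F(I)\}^+=\big[\min\{D,A(u,v),B(u,v)\}-|I|\big]^+.\tag{6.1}
$$
All three terms in the minimum are at least $Y(v)-Y(u)=2|I|-F(I)$. So the right-hand side is at least the left-hand side.

If the maximum of $Y$ over $[u,v]$ is attained in $[w,v]$ and the minimum is attained in $[u,w]$, then $D=Y(v)-Y(u)$, and equality holds. Otherwise $Y'\le2$ implies $A(u,v)\le|I|$ or $B(u,v)\le|I|$, and the right-hand side is zero. This proves (6.1).

The running maximum of $Y$ grows only where $Y$ equals it. Hence
$$
A(u,v)=\int_0^1Y'(x)^+\,1\{p(x)\le u<x\le v\}\,dx,
$$
where $p(x)=\inf\{y:Y\le Y(x)\text{ on }[y,x]\}$. So for any subintervals $(u_i,v_i]\subset I_i$,
$$
\sup_F\Big|\sum_iZ_i\frac{A(u_i,v_i)}{|I_i|}\Big|\le2\int_0^1\sup_p\Big|\sum_i\frac{Z_i}{|I_i|}1\{p\le u_i<x\le v_i\}\Big|\,dx .
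$$
For fixed $x$ the supremum on the right is a maximum of partial sums. By the inequalities of Doob and Jensen, the expectation is at most
$$
4\int_0^1\Big\{\sum_i\frac{1_{I_i}(x)}{|I_i|^2}\Big\}^{1/2}dx\le4\Lambda .
$$
By reflection the same bound holds for $B$.

By (6.1), $f_F(I)$ is a function of the four ratios
$$
A(u,v)/|I|,\qquad A(w,v)/|I|,\qquad B(u,v)/|I|,\qquad B(u,w)/|I|,
$$
with Euclidean Lipschitz constant $2$. Compare $\sum_iZ_if_F(I_i)$ with twice the sum of four independent Gaussian processes, one for each ratio. The increments of the first process have variances no larger than those of the second. The Sudakov–Fernique inequality then gives $E\sup_F\sum_iZ_if_F(I_i)\le32\Lambda$. □

**Proof of Lemma 4.2:**

*ad (i)* We first show that
$$
E\#\{i:G_s(I_i)<\delta/2\}\le C_\delta.\tag{6.2}
$$
At inspection times we have $\delta\le F_0\le1-\delta$. Define $B_0$ by multiplying the odds $F_0/(1-F_0)$ by $1+\delta/2$. Then $J_{B_0}=J_{F_0}$. Moreover, for some $\gamma\in(0,\frac12]$ depending only on $\delta$,
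$$
3\gamma\le B_0-F_0\le\delta/8\qquad\text{at inspection times.}
$$
Let $B=\lfloor kB_0\rfloor/k$. Choose $k$, depending only on $\delta$, so large that $B(I)\ge\delta/2$ and $\|B-B_0\|_\infty+|J_B(I)-J_{F_0}(I)|\le\gamma$ for $H$-almost all $I$. For $A\subset\mathbb R$ put
$$
f_A(I)=\dot m_0(B,I;1_A)+\gamma\{1_A(U)+1_A(V)\}.
$$
By (2.1) and (2.2), $\dot m_0(F_0,I;1_A)$ has $Q_0$-mean zero. Comparing the two expressions by means of (4.1), we get
$$
Q_0f_A\le-\gamma\mu(A).
$$

Now let $\hat A=\{G_s>B\}$. Apply (P1) and (P2) with $F=G_s$, $G=B$ and $\alpha=1_{\hat A}$. Since $s|c|\le\gamma$, we obtain
$$
0\le\sum_i\dot m_s(G_s,I_i;1_{\hat A})\le\sum_if_{\hat A}(I_i)-\tfrac34\gamma\,n\mu_n(\hat A).
$$
The function $B$ has at most $k+1$ intervals of constancy, and $\hat A$ meets each of them in a final segment. Also, $f_A$ is additive in $A$. So to bound $En\mu_n(\hat A)$ it suffices to bound $E\sup_A\sum_if_A(I_i)$, where $A$ ranges over the final segments of one fixed interval.

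These segments are nested. Let $M_j$ be the supremum of $|\sum_if_A(I_i)-nQ_0f_A|$ over those with $n\mu(A)\le2^j$, and let $A_j$ be their union. The function $f_A$ is a linear combination of $1_A(U)$ and $1_A(V)$, with bounded coefficients that do not depend on $A$. Symmetrization and the inequalities of Doob and Khintchine, applied to the two parts separately, give
$$
EM_j^4\le C_\delta E\{n\mu_n(A_j)\}^2\le C_\delta4^j .
$$
Hence
$$
E\sup_A\sum_if_A(I_i)\le EM_0+\sum_{j\ge1}E(M_j-\gamma2^{j-1})^+\le C_\delta+C_\delta\sum_{j\ge1}\frac{4^j}{8^j}.
$$

So the expected number of observed endpoints with $G_s>F_0+\delta/4$ is bounded. The same holds for those with $G_s<F_0-\delta/4$: divide the odds by $1+\delta/2$, round upwards, and take $\alpha=-1\{G_s<B\}$. Each interval counted in (6.2) has an endpoint of one of these two kinds, so (6.2) follows.

Since $h_i\le1$, it remains to treat the $i$ with $G_s(I_i)\ge\delta/2$. For these, Lemma 4.1(ii) gives
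$$
n\int|G_s-G_s^i|\,d\mu_n\le D:=6+8/\delta .
$$
List all finite observed endpoints, with multiplicity, as $x_1\le x_2\le\cdots$, and put $z_j=G_s(x_j)$. If $x_j$ belongs to such an observation $i$, put $\epsilon_j=G^i_s(x_j)-z_j$. Otherwise put $\epsilon_j=0$.

If $\epsilon_j>0$, monotonicity of $G_s^i$ gives $\sum_{l\ge j}(z_j+\epsilon_j-z_l)^+\le D$. Now
$$
\sum_j(\epsilon_j^+)^2=2\int_0^1\sum_j(y-z_j)\,1\{z_j<y\le z_j+\epsilon_j\}\,dy .
$$
Fix $y$, and let $j$ be the first index that contributes to the inner sum. Then this sum is at most $\sum_{l\ge j}(y-z_l)^+\le D$. So $\sum_j(\epsilon_j^+)^2\le2D$, and by symmetry $\sum_j\epsilon_j^2\le4D$.

Finally, $h_i(s)$ is at most $2/\delta$ times the sum of $|\epsilon_j|$ over the endpoints of $I_i$. The observations under consideration therefore contribute at most $32D/\delta^2$ to $\sum_ih_i(s)^2$.

*ad (ii)* Write $g=g_{G_s}$ and $r=G_s(I)/F_0(I)$. Differentiating the criterion at $G_s$ towards $F_0$ gives $Q_n(1/r-1)\le sQ_nb_{G_s}$. By (3.1) and (3.2),
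$$
\sqrt n\,\big[d^2(G_s)+Q_n\{g^2(1+1/r)\}\big]\le\xi_n:=2|\nu_ng|+\|c\|_\infty\int|G_s-F_0|\,d\mu_n.\tag{6.3}
$$
By Theorem 3.1, $E\xi_n$ is bounded, so $d(G_s)\to0$ in probability. Summing over cells shows that
$$
\int|F-F_0|\,d\mu\le2\int|F(I)-F_0(I)|\,dH\le2\sqrt2\,d(F).
$$
The functions $|F-F_0|$ have uniformly bounded variation, so they form a Glivenko–Cantelli class. With Theorem 3.1 it follows that $E\xi_n^2\to0$. The same argument applies to the $G_s^i$, which are based on $n-1$ observations.

For $i\in\mathcal B$ we have $|g(I_i)|>\frac13$. So (6.3) gives $\sum_{i\in\mathcal B}(1+1/r_i)\le9\sqrt n\,\xi_n$. This proves the first statement, and also that $E\#\mathcal B=o(\sqrt n)$.

Let $r'_i=G_s^i(I_i)/F_0(I_i)$ and
$$
\Delta_i=g_{G_s}(I_i)-g_{G_s^i}(I_i)=\frac{2(r_i-r'_i)}{(1+r_i)(1+r'_i)} .
$$
For $i\notin\mathcal B$ we have $h_i(s)\le\frac94\Delta_i^+$. It therefore remains to show that $E\sum_i\Delta_i^+=o(\sqrt n)$.

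Since $G_s^i$ is independent of $I_i$, (3.1) and (6.3) give
$$
E\sum_i\Delta_i\le\sqrt n\,E|\nu_ng|+\tfrac12\sum_iEd^2(G_s^i)=o(\sqrt n).
$$
For the negative parts, (4.2) gives
$$
\Delta_i^-\le(r'_i/r_i-1)^+\le s\{|b_{G_s}(I_i)|+|b_{G_s^i}(I_i)|\}.
$$
Hence
$$
E\sum_i\Delta_i^-\le s\|c\|_\infty\Big\{nE\int|G_s-F_0|\,d\mu_n+\sum_iE\int|G_s^i-F_0|\,d\mu\Big\}=o(\sqrt n).
$$
Adding the two bounds completes the proof. □
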